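# Exact Consensus of Switched High-Order Multi-Agent Systems at a Common Equilibrium by Smooth Dynamic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when smooth feedback can give exact, rather than practical, consensus in a network of uncertain chains of odd-power integrators under arbitrary unmeasured switching. The graph is rooted at the leader, and the modes share an equilibrium whose output is the leader's rest value and whose other states vanish. We also impose a structural assumption, which is void unless a power equal to one precedes a higher power. In this class, a continuously differentiable dynamic controller can make the equilibrium asymptotically stable if and only if no linearized mode has an uncontrollable eigenvalue with positive real part. Neither decreasing powers nor a growth bound is needed. Under this condition a polynomial distributed protocol works locally, and a smooth distributed protocol works globally. If every input enters through a power above one, the polynomial protocol has only coefficients ±1, and each agent builds it from its own powers alone.

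## I. Introduction

High-order nonlinear systems are triangular systems in which each state is driven by an odd power of the next. A power above one disappears on linearization, so these systems can have uncontrollable modes. Lv, Yu, Cao and Baldi [1] gave a distributed tracking design for networks of such agents with asynchronous switching, with the aim of reducing both gain and complexity. Their design leaves a residual error, and they point out that asymptotic consensus cannot be expected in general. Indeed, an uncontrollable eigenvalue with positive real part defeats every differentiable stabilizer [2]. The single-agent tracking theory settles for a residual error as well [3].

Two main routes lead to asymptotic stability of a single high-order system:

(a) Adding one power integrator [4] gives smooth static feedback. It assumes nonincreasing powers, and a drift in each equation that vanishes to the order of that equation's power.

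(b) Continuous feedback [5]–[7] avoids such restrictions. It uses fractional powers, whose gain is infinite at the equilibrium.

A wide gap separates the obstruction in [2] from the hypotheses in (a). Unknown switching and restricted information could add obstructions of their own. This raises the question: *which switched high-order networks can reach exact consensus under smooth feedback?*

We answer it for networks with a common equilibrium and a restriction on the linear terms across unit powers (Assumptions 1–3). In this class the eigenvalue obstruction, tested mode by mode, is the only one.

1. If any centralized $C^1$ dynamic controller achieves exact consensus locally, then an explicit polynomial distributed protocol does too, and a $C^\infty$ distributed protocol does so globally (Theorem 1). Both are time-invariant and neither measures the switching.
2. The global protocol retains practical tracking of leaders with given bounds on size and speed. Its error tends to zero if the leader settles at the equilibrium value (Theorem 2).
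3. If the uncontrollable stages all have powers above one and zero eigenvalues, two controller states per stage suffice locally (Theorem 3).

For one agent with one $C^2$ mode, Theorem 1 contains the class in (a) and dispenses with its two hypotheses, at the price of a dynamic controller.

The main device is a polynomial filter that computes a fractional power, with a delay that grows as the error shrinks. Its structure resembles the error system of a homogeneous observer [8]. Separating time scales by exponents instead of gains is an idea of Zhu and Qian [9]. Nested errors that avoid differentiating virtual controls appear in [10]. The main new estimate, Lemma 3, shows that arbitrarily fast switching cannot exploit the growing delay.

*Notations:* Ratios of odd integers used as exponents denote real odd powers. The length of an interval $I$ is $|I|$. The follower index $f$ is dropped when only one follower is involved.

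## II. Problem Formulation and Preliminaries

Node $0$ is the leader, with output $y_0=y_r$. Follower $f\in\{1,\dots,N\}$ has neighbor set $\mathcal N_f\subseteq\{0,\dots,N\}\setminus\{f\}$, and $d_f=|\mathcal N_f|$. Its dynamics are

$$
\dot x_{f,k}=\varphi_{f,k}^{\sigma_f(t)}(\bar x_{f,k})+h_{f,k}^{\sigma_f(t)}(\bar x_{f,k})\,x_{f,k+1}^{r_{f,k}},\qquad 1\le k\le n_f, \tag{1}
$$

where $\bar x_{f,k}=(x_{f,1},\dots,x_{f,k})$, $y_f=x_{f,1}$ and $x_{f,n_f+1}=u_f$. The powers are positive odd integers. Each follower has at least one power above one, and $m_f$ is the last index with $r_{f,k}\ge3$. Each $\sigma_f$ is piecewise constant with values in a finite set. No dwell time is assumed.

**Assumption 1.** Every follower can be reached from the leader along a directed path.

**Assumption 2.** The functions $\varphi^j_{f,k}$ are $C^2$, and the functions $h^j_{f,k}$ are $C^1$ and positive. There is a value $y^*$, not known to the followers, such that every $\varphi^j_{f,k}$ vanishes at $x_f^*=(y^*,0,\dots,0)$.

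**Assumption 3.** If $i<k\le m_f$ and $r_{f,i}=\dots=r_{f,k-1}=1$, then $\partial\varphi^j_{f,k}/\partial x_{f,i}$ vanishes at $x_f^*$ in every mode $j$.

Under Assumption 1, the pinned Laplacian is a nonsingular M-matrix and has a nonnegative inverse [11]. Hence there are numbers $\pi_f>0$ with

$$
d_f\pi_f=1+\sum_{l\in\mathcal N_f\setminus\{0\}}\pi_l. \tag{2}
$$

The condition that will decide the problem is

$$
a^j_{f,k}:=-\frac{\partial\varphi^j_{f,k}}{\partial x_{f,k}}(x_f^*)\ge0\qquad\text{for all } f,\ j \text{ and } k\le m_f. \tag{3}
$$

**Remark 1** (role of the assumptions). Assumption 3 is void if $r_{f,k}\ge3$ for all $k\le m_f$, which includes all nonincreasing sequences of powers. Section V shows that it cannot simply be deleted.

In the linearization at $x_f^*$, the first $m_f$ states evolve autonomously and the others form a controllable chain. By Assumption 3, the autonomous part is block lower triangular with upper bidiagonal diagonal blocks. Its eigenvalues are therefore the numbers $-a^j_{f,k}$. Thus (3) says that no uncontrollable eigenvalue has positive real part.

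### A. Technical lemmas

**Lemma 1.** Let $g_0,\dots,g_q$ be increasing homeomorphisms of $\mathbb R$, and consider

$$
\frac{d}{dt}g_{i-1}(Z_i)=\mu_i\big(g_i(Z_{i+1})-g_i(Z_1)\big),\qquad 1\le i\le q, \tag{4}
$$

with $\mu_i>0$ and input $Z_{q+1}$. For all $M,\theta>0$ there are $C,\varrho_0>0$ with the following property. Suppose that $\mu_{i+1}\le\varrho_0\mu_i$ for $i<q$, that $|Z_i(0)|\le M$ for all $i$, and that $|Z_{q+1}|\le M$ on $[0,T]$. Then $|Z_i|\le M+\theta$ on $[0,T]$. Moreover, with $\Delta=C/\mu_q$,

$$
\inf_{[t-\Delta,t]}Z_{q+1}-\theta\ \le\ Z_i(t)\ \le\ \sup_{[t-\Delta,t]}Z_{q+1}+\theta,\qquad \Delta\le t\le T.
$$

PROOF. See Appendix.

**Lemma 2.** Let $c>0$ and $R,E\ge0$. Let $Y$ be continuous on $[t_0,t_1]$ with $Y(t_0)\ge-R$. Suppose that $Y$ increases by at least $c|I|-E$ over every subinterval $I$ on which $Y\le0$. Then $Y\ge-R-E$ throughout, and $Y\ge-E$ after time $t_0+R/c$.

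PROOF. If $Y(t)<0$, apply the hypothesis from the last zero of $Y$ before $t$, or from $t_0$ if there is no such zero. ∎

### B. Consensus problem

**Definition 1.** A finite-dimensional controller $\dot z=G(x,z,y_r)$, $u=U(x,z,y_r)$ *achieves exact consensus locally (globally)* if, for $y_r\equiv y^*$, the closed loop has an equilibrium $(x^*,z^*)$ that is locally (globally) asymptotically stable, uniformly over all switching signals. The controller is *distributed* if follower $f$ uses only its own plant and controller states and the relative outputs $y_f-y_l$, $l\in\mathcal N_f$.

## III. Proposed Distributed Consensus Design

Each follower forms the errors

$$
s_1=\sum_{l\in\mathcal N_f}(y_f-y_l),\qquad s_k=x_k-v_{k-1}\quad(2\le k\le n), \tag{5}
$$

and applies $u=v_n$. We put $s_{n+1}=0$. Each stage $k\le m$ has a filter

$$
\dot z_{k,i}=\varrho^{\,i}\big(z_{k,i+1}-z_{k,1}^{\alpha_i}\big),\quad 1\le i\le q,\qquad z_{k,q+1}:=\chi(s_k), \tag{6}
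$$

and the virtual controls are

$$
v_k=-z_{k,1}^{p_k}-\psi_k(s_k)\quad(k\le m),\qquad v_k=-\psi_k(s_k)\quad(k>m). \tag{7}
$$

The exponents $\alpha_i$ and $p_k$ are odd, with $\alpha_0=1$. The functions $\psi_k$ are smooth, odd and nondecreasing. Define

$$
r=\max_k r_k,\quad P=r+1,\quad D=P^m,\quad \Lambda=P^2D^m. \tag{8}
$$

**Design I (polynomial).** Take $q=\Lambda^{2m+1}$ and $\alpha_i=i^2+i+1$. Let $p_k$ be the least odd integer with $r_kp_k/\alpha_q\ge1+\Lambda^{-k}$. Take $\varrho=1$ and $\chi(s)=s$. Set $\psi_k=0$ for $k\le m$ and $\psi_k(s)=K_ks$ for $k>m$.

**Design II (global).** Keep $q$ and the rule for $p_k$, but take $\alpha_i=2i+1$ and a small $\varrho\in(0,1)$. Let $\chi$ be smooth, bounded by $2$, and equal to the identity on $[-1,1]$. The functions $\psi_k$ are chosen in the Appendix. They vanish near zero for $k\le m$, and equal $K_ks$ on $[-1,1]$ for $k>m$.

**Design III (two states per stage).** Proceed as in Design I, but at stage $k$ take $q=2$, $\alpha_1=3r_k+2$, $\alpha_2=9r_k$ and $p_k=15$. This design is used only when $r_{f,k}\ge3$ and $a^j_{f,k}=0$ for all $f$, $j$ and $k\le m_f$.

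### A. Design steps

In these steps Assumptions 1–3 and (3) hold, and $\varepsilon\in(0,1]$ measures the distance from equilibrium. Positive constants $c,C$ may change from line to line. These constants, and all $o(1)$ terms as $\varepsilon\to0$, are uniform in the solution, the switching and the functions $\psi_k$.

**Step 1 (scales).** For $k\le m$ put

$$
\gamma_k=p_k/\alpha_q,\qquad w_1=1,\qquad w_{k+1}=\gamma_kw_k,\qquad \delta_k=r_kw_{k+1}-w_k,
$$

and let $\Pi_k=r_1\cdots r_{k-1}$. In Designs I and II we have $2r/\alpha_q\le\Lambda^{-m}$, so $\Lambda^{-k}\le r_k\gamma_k-1\le2\Lambda^{-k}$. Consequently

$$
1\le\Pi_kw_k<2\ \ (k\le m+1),\qquad \delta_{k+1}\le\frac{4\delta_k}{\Lambda},\qquad \delta_m\ge\Lambda^{-2m}=\frac{\Lambda}{q}. \tag{9}
$$

In Design III, $\gamma_k\le5/9$ and $\delta_k=2w_k/3$. In all three designs, $w_{m+1}\le w_k<2$ for $k\le m$.

Introduce the scaled variables

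$$
X_k=\frac{x_k-x_k^*}{\varepsilon^{w_k}},\qquad S_k=\frac{s_k}{\varepsilon^{w_k}},\qquad Z_{k,i}=\frac{z_{k,i}^{\alpha_q/\alpha_{i-1}}}{\varepsilon^{w_k}},\qquad V_k=-Z_{k,1}^{\gamma_k}=-\frac{z_{k,1}^{p_k}}{\varepsilon^{w_{k+1}}}.
$$

For $|s_k|\le1$, the filter (6) becomes (4) with input $S_k$ and

$$
g_i(Z)=Z^{\alpha_i/\alpha_q},\qquad \mu_i=\varrho^{\,i}\varepsilon^{w_k(\alpha_i-\alpha_{i-1})/\alpha_q}.
$$

The ratios $\mu_{i+1}/\mu_i$ tend to zero with $\varepsilon$ in Designs I and III, and equal $\varrho$ in Design II. So Lemma 1 applies. Its delay satisfies

$$
\Delta=O(\varepsilon^{-4/q})\ \text{ in Designs I and II},\qquad \Delta=o(\varepsilon^{-\delta_k})\ \text{ in Design III}. \tag{10}
$$

**Step 2 (boxes).** Put $\tau=1/(6\max_fd_f\pi_f)\le1/6$ and, for follower $f$,

$$
M_1=\pi_f,\qquad \bar M_1=8d_f\pi_f,\qquad M_{k+1}=2(2\bar M_k)^{\gamma_k},\qquad \bar M_{k+1}=4M_{k+1}.
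$$

Fix a level $1\le\nu\le\bar m:=\max_fm_f$ and let $\nu_f=\min(\nu,m_f)$. When $f$ is dropped, $\nu$ stands for $\nu_f$. Define

$$
\Omega_\nu(\varepsilon)=\big\{|X_{f,k}|\le M_{f,k},\ |Z_{f,k,i}|\le\bar M_{f,k}\ \text{ for all } f,\ i \text{ and } k\le\nu_f\big\}.
$$

Let $\Omega^\pm_\nu(\varepsilon)$ be the same set with all bounds multiplied by $1\pm\tau$. Since $w_k<2$, we have $\Omega_\nu^-(\varepsilon)\subseteq\Omega_\nu(\kappa\varepsilon)$ for $\kappa=\sqrt{1-\tau}$.

Call a solution *regular* on an interval if it lies in $\Omega^+_\nu(\varepsilon)$ there and, for every follower,

$$
|y_r-y^*|\le\varepsilon/4,\qquad \psi_k(s_k)=0\ \ (k<\nu),\qquad |S_{\nu+1}|\le\vartheta. \tag{11}
$$

Here $\vartheta>0$ is a small constant, at most $1/2$ and at most every $M_{f,k}/2$. Along a regular solution, $S_k=X_k-V_{k-1}$ for $2\le k\le\nu$, and

$$
|S_k|\le\bar M_k/2,\qquad |V_k|\le M_{k+1}/2\qquad(k\le\nu). \tag{12}
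$$

In particular, $\chi(s_k)=s_k$ for $k\le\nu$ and small $\varepsilon$.

**Step 3 (drift).** In this step and in the proof of Lemma 3, $X_{\nu+1}$ denotes the bounded quantity $V_\nu+S_{\nu+1}$. The omitted term $-\psi_\nu(s_\nu)$ is nonnegative when $S_\nu\le0$. Hence Taylor's formula gives, for $k\le\nu$,

$$
\dot X_k\ge-a_kX_k+\varepsilon^{\delta_k}h_kX_{k+1}^{r_k}-C\varepsilon^{e_k}\qquad\text{whenever } S_k\le0. \tag{13}
$$

Here $a_k(t)\in[0,A]$ for a constant $A>0$, and $h_k(t)\in[c,C]$.

In Designs I and II we may take $e_k=2/\Pi_k-w_k$. Indeed, the quadratic terms of $\varphi_k$ are $O(\varepsilon^{2/\Pi_k})$. By Assumption 3, a linear term in $x_i-x_i^*$ with $i<k$ occurs only if $\Pi_k\ge3\Pi_i$, and it is then $O(\varepsilon^{3/\Pi_k})$. In Design III we have $w_i\ge9w_k/5$ for $i<k$, so we may take $e_k=4w_k/5>\delta_k$.

Inequality (13) and the next lemma also hold with the signs of all scaled variables reversed.

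**Lemma 3.** Fix $\theta>0$. Take $\vartheta$, then $\varrho$ (in Design II), and then $\varepsilon$ sufficiently small. If a solution is regular on $J=[t_0,t_1]$, and $S_k\le-\theta$ and $X_k\le0$ on $J$ for some $k\le\nu$, then

$$
X_k(t_1)-X_k(t_0)\ge c_\varepsilon|J|-o(1).
$$

Here $c_\varepsilon>0$ and the $o(1)$ term are independent of $J$, the solution, the switching and the functions $\psi$.

PROOF. See Appendix.

**Remark 2** (the difficulty caused by switching). Condition (3) lets $a_k$ switch between zero and a positive value. A damped mode can erase $X_k$ long before the filter responds, and $X_k$ can then take the wrong sign. So $x_k$ need not track $v_{k-1}$, even in sign. The proof of Lemma 3 shows that, after a transient, such losses are paid for by much larger excursions of the correct sign.

**Step 4 (contraction).**

**Lemma 4.** There are $\vartheta$, $\varrho$ (in Design II), $\varepsilon_0>0$ and finite times $T(\varepsilon)$, all independent of the functions $\psi$, with the following property. If $\varepsilon\le\varepsilon_0$ and a solution starts in $\Omega_\nu(\varepsilon)$, then, as long as it is regular, it stays in the interior of $\Omega_\nu^+(\varepsilon)$, and it lies in $\Omega_\nu(\kappa\varepsilon)$ after time $T(\varepsilon)$.

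PROOF. By (12) and Lemma 1, $|Z_{k,i}|\le(1+\tau/2)\bar M_k$ always, and $|Z_{k,i}|\le(1-\tau)\bar M_k$ after time $\Delta$.

Suppose that $X_k\le-(1-2\tau)M_k$. If $k\ge2$, then (12) gives $S_k\le-M_k/6$. If $k=1$, then (2) gives

$$
S_{f,1}\le-(1-2\tau)d_f\pi_f+(1+\tau)\sum_{l\in\mathcal N_f\setminus\{0\}}\pi_l+\tfrac14\le-1+3\tau d_f\pi_f+\tfrac14\le-\tfrac14 .
$$

Thus Lemma 3 applies, with a loss of at most $\tau M_k/2$ for small $\varepsilon$. Apply Lemma 2 to $X_k+(1-2\tau)M_k$. It gives $X_k\ge-(1+\tau/2)M_k$ always, and $X_k\ge-(1-\tau)M_k$ after time $2\tau M_k/c_\varepsilon$. The upper bounds are symmetric. There are finitely many triples $(f,k,\nu)$, so one choice of constants serves all of them. ∎

**Step 5 (stages beyond $m$).** Write $w=w_{m+1}$. Let $\widehat\Omega(\varepsilon)$ be the part of $\Omega_{\bar m}(\varepsilon)$ on which every follower satisfies $|s_k|\le\vartheta\varepsilon^{w}$ for $k>m$. Let $\varepsilon\le\varepsilon_0$ and $|y_r-y^*|\le\varepsilon/4$. Suppose that $\psi_k(s_k)=0$ on $\Omega^+_{\bar m}(\varepsilon)$ for all $k\le m$, as is automatic in Designs I and III.

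On $\Omega^+_{\bar m}(\varepsilon)$, the quantities $v_m$, $\dot v_m$ and $x_i-x_i^*$ for $i\le m$ are all $O(\varepsilon^w)$. While also $|s_i|\le2\vartheta\varepsilon^w$ for all $i>m$, we have

$$
\dot s_k=\varphi_k-\dot v_{k-1}+h_k(s_{k+1}-K_ks_k),\qquad |\varphi_k|+|\dot v_{k-1}|\le C_k\varepsilon^w\qquad(k>m).
$$

By induction, $C_k$ and the bounds on $h_k$ involve only the earlier gains $K_{m+1},\dots,K_{k-1}$, and not $\varepsilon$. Choose the gains successively so large that $|s_k|$ decreases at rate at least $\varepsilon^w$ whenever $|s_k|\ge\vartheta\varepsilon^w/2$.

Then the bounds $|s_k|\le\vartheta\varepsilon^w$ persist, and they are halved in finite time. Combining this with Lemma 4 gives:

> **(S)** A solution starting in $\widehat\Omega(\varepsilon)$ remains in $\Omega^+_{\bar m}(\varepsilon)$ with $|s_k|\le\vartheta\varepsilon^w$ for $k>m$. It lies in $\widehat\Omega(\kappa\varepsilon)$ after a time depending only on $\varepsilon$.

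## IV. Stability Analysis

**Theorem 1.** Under Assumptions 1–3, the following are equivalent.

(i) Condition (3) holds.

(ii) Some $C^1$ controller, possibly centralized and built from the exact model, achieves exact consensus locally.

(iii) The polynomial distributed Design I, with suitable gains $K_{f,k}$ for $k>m_f$, achieves exact consensus locally.

(iv) The $C^\infty$ distributed Design II, with suitable $\varrho$ and $\psi_{f,k}$, achieves exact consensus globally.

If $r_{f,n_f}\ge3$ for every $f$, Design I has no gains. A single protocol, determined by the powers, then works locally for all graphs and nonlinearities that satisfy Assumptions 1–3 and (3).

**Theorem 2.** Let Assumptions 1–3 and (3) hold, and fix $\bar y\ge|y^*|$ and $\eta>0$. Design II can be tuned to achieve exact consensus globally and to have the following further properties. For every initial state, every switching, and every Lipschitz leader with $|y_r|,|\dot y_r|\le\bar y$:

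(a) all signals are bounded, and $|y_f-y_r|\le\eta$ after a finite time;

(b) if $y_r(t)\to y^*$, then $(x,z)\to(x^*,0)$, and hence $y_f-y_r\to0$.

The tuning uses only the graph, the powers, $\bar y$, $\eta$, and bounds on compact sets for $h$, $1/h$, $\varphi$ and the first two derivatives of $\varphi$.

**Theorem 3.** Let Assumptions 1 and 2 hold, with $r_{f,k}\ge3$ and $a^j_{f,k}=0$ for all $f$, $j$ and $k\le m_f$. Then Design III, with suitable gains for $k>m_f$, achieves exact consensus locally. Follower $f$ uses $2m_f$ controller states.

PROOFS. See Appendix.

**Remark 3** (scope). Designs I and II settle existence, but their order $q$ is very large. Design III is the low-complexity version: each stage depends only on its own power, and its degree $9r_k$ is proportional to that power. The local basins depend on the plant and the graph, and no useful convergence rate is claimed. Exact tracking of a leader that keeps moving is not claimed either.

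## V. Examples

**Example 1 (increasing powers).** Take a follower with powers $(3,5)$, like the first follower in the simulation of [1]. Let

$$
\varphi_1^j=c_1^j(x_1-y^*)^2,\qquad \varphi_2^j=c_2^j(x_1-y^*)+c_3^jx_2^2,
$$

with arbitrary nonzero coefficients. Both hypotheses of [4] fail. Design III reads

$$
\begin{aligned}
\dot z_{1,1}&=z_{1,2}-z_{1,1}^{11}, & \dot z_{1,2}&=s_1-z_{1,1}^{27},\\
\dot z_{2,1}&=z_{2,2}-z_{2,1}^{17}, & \dot z_{2,2}&=x_2+z_{1,1}^{15}-z_{2,1}^{45}, & u&=-z_{2,1}^{15}.
\end{aligned}
$$

By Theorem 3, any number of such followers achieve exact consensus locally on any leader-rooted graph.

**Example 2 (controller dynamics are needed).** The follower $\dot y=(y-y^*)^2+u^3$ satisfies (3). A static $C^1$ law that preserves the equilibrium has $|u|\le C|y-y^*|$ nearby. Then $\dot y>0$ just above $y^*$, so the equilibrium is unstable.

**Example 3 (Assumption 3 cannot be deleted).** Consider $\dot x_1=x_2$, $\dot x_2=-\omega^2x_1+u^3$, with modes $\omega\in\{1,2\}$ and $y^*=0$. Condition (3) holds, and both modes have purely imaginary eigenvalues. Hold mode $2$ and then mode $1$, each for a quarter of its period. The linearized plant undergoes the map $(x_1,x_2)\mapsto(-2x_1,-x_2/2)$, whichever $C^1$ controller is used. Repeating this switching makes the equilibrium unstable.

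## VI. Conclusions

Under Assumptions 1–3, exact consensus by smooth dynamic feedback is decided by the signs of finitely many first derivatives. Unknown switching, distributed information, increasing powers and nonlinear growth create no further obstruction, even globally. Two questions remain open: the least controller order under (3), and the correct criterion when Assumption 3 fails.

## Appendix

### Proof of Lemma 1

We use induction on $q$ and work on the maximal initial interval on which $|Z_q|\le M+\theta/2$. We first find $\Delta'\le1/\mu_q$ such that

- $|Z_i|\le M+\theta$ throughout;
- $|Z_q|\le M+\theta/4$ up to time $\Delta'$;
- $|Z_i-Z_q|\le\theta/8$ after time $\Delta'$, for $i\le q$.

For $q=1$ take $\Delta'=0$. For $q>1$, apply the induction hypothesis to the first $q-1$ equations, with input $Z_q$ and parameters $(M+\theta/2,\theta/16)$. Let $\Delta'=C'/\mu_{q-1}$ be the resulting delay. The first property follows at once.

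Hence $g_{q-1}(Z_q)$ has speed $O(\mu_q)$, and it varies by $O(\varrho_0)$ on any window of length $\Delta'$. For small $\varrho_0$, uniform continuity shows that $Z_q$ varies by at most $\theta/16$ on such a window. This gives the other two properties.

After time $\Delta'$, the inequality $Z_q\ge Z_{q+1}+\theta/4$ implies $Z_1\ge Z_{q+1}+\theta/8$. Then $g_{q-1}(Z_q)$ decreases at rate at least $c\mu_q$. The symmetric statement also holds. Therefore $|Z_q|\le M+\theta/4$ throughout, and the maximal interval is $[0,T]$.

For large $C$, the same rate bound puts $Z_q(t)$ within $\theta/4$ of the interval between the infimum and supremum of the input on $[t-C/\mu_q,t]$. The third property finishes the proof. ∎

### Proof of Lemma 3

Set $\theta_k=\theta$ and $\theta_{i+1}=\frac12(\theta_i/2)^{\gamma_i}$, and take $\vartheta\le\theta_{\nu+1}$. Lemma 1, with $M=2\bar M_i$ and accuracy $\theta_i/2$, gives

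$$
S_i\le-\theta_i\ \text{ on } [t-\Delta,t]\quad\Longrightarrow\quad V_i(t)\ge2\theta_{i+1}. \tag{14}
$$

**Design III.** We show by downward induction on $k$ that $S_k\le-\theta$ on $J$ forces $X_{k+1}\ge c$ after a delay $o(\varepsilon^{-\delta_k})$. Since $a_k=0$, inequality (13) then shows that $X_k$ increases by at least $c\varepsilon^{\delta_k}|J|-o(1)$, whatever its sign.

For $k=\nu$, the claim follows from (10), (11) and (14). Let $k<\nu$. After the delay $\Delta$, the inequality $X_{k+1}\le\theta_{k+1}$ implies $S_{k+1}\le-\theta_{k+1}$. Apply the induction hypothesis and Lemma 2 to $X_{k+1}-\theta_{k+1}$. This gives $X_{k+1}\ge\theta_{k+1}/2$ after a further time $C\varepsilon^{-\delta_{k+1}}=o(\varepsilon^{-\delta_k})$.

**Designs I and II.** From here on, $j$ denotes a stage. Put $b_{\nu+1}=0$ and $b_i=\delta_i+r_ib_{i+1}$, and define

$$
Y_i=\varepsilon^{-b_i}X_i,\qquad B_i=\varepsilon^{-b_i}\ \ (i\le\nu),\qquad B_{\nu+1}=L:=\varepsilon^{-5/q}.
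$$

Then $|Y_i|\le CB_i$, and $\Delta\le L$ for small $\varepsilon$. By (9) and downward induction, $\delta_i\le b_i\le2\delta_i$. Hence $b_{i+1}\le8b_i/\Lambda$ and $5/q\le5b_\nu/\Lambda$. Since $\Lambda\ge16D^m$,

$$
B_{i+1}^{D^m}\le B_i^{1/2}\qquad(i\le\nu). \tag{15}
$$

Also $\Pi_i(w_i+b_i)=\Pi_{\nu+1}w_{\nu+1}<2$, so $b_i<e_i$. Thus (13) becomes

$$
\dot Y_i\ge-a_iY_i+F_i\ \text{ whenever } S_i\le0,\qquad F_i=h_iY_{i+1}^{r_i}-o(1). \tag{16}
$$

The term $-a_iY_i$ can be discarded when $Y_i\le0$.

Call an interval *$j$-admissible* if the solution is regular on it and $S_i\le-\theta_i$ there for $k\le i\le j$. We prove the following for $j=\nu,\nu-1,\dots,k$, with constants independent of $R$.

> $(\mathcal P_j)$ Let $J=[t_0,t_1]$ be $j$-admissible, let $k\le i\le j$, and let $R\ge B_{j+1}$. If $Y_l(t_0)\ge-R$ for $i<l\le j$, then $\int_JF_i\,dt\ge c|J|-CR^D$.

This suffices. Indeed, $(\mathcal P_k)$ with $R=B_{k+1}$, together with (15) and (16), gives

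$$
X_k(t_1)-X_k(t_0)\ge cB_k^{-1}|J|-CB_k^{-1/2}.
$$

In proving $(\mathcal P_j)$, all times are restricted to $J$, and we write $R_l=R^{P^{j+1-l}}$. Note that $R_{l-1}=R_l^{\,r+1}$ and $R_i\le R^D$.

*Base case $j=\nu$.* For $l=\nu+1,\dots,i+1$ we claim that $Y_l\ge-CR_l$ always, and that $Y_l\ge c$ after time $t_0+CR_l$. For $l=\nu+1$ this follows from (11) and (14).

Suppose the claim holds for some $l>i+1$. Up to time $t_0+CR_l$ we have $F_{l-1}\ge-CR_l^r$, so $Y_{l-1}\ge-CR_{l-1}$. Afterwards $F_{l-1}\ge c$, so $\dot Y_{l-1}\ge c/2$ whenever $Y_{l-1}\le c/(2A)$. This proves the claim for $l-1$. Integrating the resulting bounds on $F_i$ gives $(\mathcal P_\nu)$.

*Induction step.* Let $j<\nu$ and assume $(\mathcal P_{j+1})$. Put

$$
B=B_{j+1},\qquad E_l=B_{j+2}^{D^{j+2-l}}\quad(k\le l\le j+1).
$$

Then $E_{l-1}=E_l^D$, and $E_l\le B^{1/2}$ by (15). After time $t_0+L$, implication (14) shows that every subinterval on which $X_{j+1}\le\theta_{j+1}$ is $(j+1)$-admissible.

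*Mark* the first time, not before $t_0+L$, at which $X_{j+1}\ge\theta_{j+1}$. After each mark $t^\circ$, mark the first such time not before $t^\circ+1$. There may be no marks.

For $l=j+1,j,\dots,i+1$ we construct times $T_l\in[t_0+L,\,t_0+CR_l]$, with $T_{l-1}\ge T_l$, such that:

(a) $Y_l\ge-CR_l$ always, and $Y_l\ge-CE_l$ after $T_l$;

(b) $Y_l\ge cB$ on $[t^\circ+1-2^{l-j-1},\,t^\circ+1]$ for every mark $t^\circ\ge T_l$;

(c) $\int_IF_{l-1}\,dt\ge c|I|-CE_{l-1}$ for every interval $I$ after $T_l$.

*Properties (a) and (b) for $l=j+1$.* We always have $Y_{j+1}\ge-CB\ge-CR$. Consider an interval $I$ after $t_0+L$ on which $Y_{j+1}\le0$. By $(\mathcal P_{j+1})$ with parameter $B_{j+2}$, the increase of $Y_{j+1}$ over $I$ is at least $c|I|-CE_{j+1}$. Lemma 2 gives (a).

At a mark, $Y_{j+1}\ge\theta_{j+1}B$. Whenever $0\le Y_{j+1}\le\theta_{j+1}B$ afterwards, (16) gives $\dot Y_{j+1}\ge-AY_{j+1}-CB_{j+2}^r$. Since $B_{j+2}^r=o(B)$, property (b) follows.

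*Property (c) for $l$, given (a) and (b) for $l,\dots,j+1$.* Cut $I$ at the marks. Each piece consists of a part of length at most one, followed by a $(j+1)$-admissible part. Either part may be empty.

On the first part, $F_{l-1}\ge-CE_l^r$. On the second, (a) lets us apply $(\mathcal P_{j+1})$ with parameter $CE_l$. So each piece contributes at least $c$ times its length, minus $CE_{l-1}$.

Every piece except the first and last contains a full interval $[t^\circ,t^\circ+1]$. By (b), such a piece gains an additional $cB$. For small $\varepsilon$ this exceeds its loss, which is at most $CB^{1/2}$. Only the two end losses remain, which proves (c).

*Properties (a) and (b) for $l-1\ge i+1$.* Up to time $T_l$ we have $F_{l-1}\ge-CR_l^r$, so $Y_{l-1}\ge-CR_{l-1}$. From $T_l$ on, (c) and Lemma 2 give (a), with $T_{l-1}=T_l+CR_{l-1}$.

Take a mark $t^\circ\ge T_{l-1}$ and its window in (b) for index $l$. On this window $F_{l-1}\ge cB$, and at its start $Y_{l-1}\ge-CE_{l-1}=-o(B)$. Since $a_{l-1}\le A$, inequality (16) gives $Y_{l-1}\ge cB$ on the second half of the window. This is (b) for $l-1$.

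Finally take $l=i+1$. By (a), the time before $T_{i+1}$ costs at most $CR_{i+1}^{\,r+1}\le CR^D$. By (c), the remaining time costs at most $CE_i\le CR$. This proves $(\mathcal P_j)$. ∎

### Proof of Theorems 1 and 3

Both (iii) and (iv) imply (ii).

Assume (ii) and hold all switching signals constant. At the equilibrium, the last equation of (1) forces $u_f=0$. Hence $x_{f,m_f+1}=0$ there, even if $m_f=n_f$. Since $r_{f,m_f}\ge3$, the rows of the closed-loop Jacobian for $x_{f,1},\dots,x_{f,m_f}$ involve only these same variables. By Remark 1, each $-a^j_{f,k}$ of the active mode is a closed-loop eigenvalue. Lyapunov's indirect method [12] excludes a positive one. The modes were arbitrary, so (i) holds.

Assume (i) and use Design I. Iterating (S) shows that solutions starting in $\widehat\Omega(\varepsilon)$ converge to $(x^*,0)$, uniformly in the switching. The sets $\widehat\Omega(\varepsilon)$ are neighborhoods of this point, and the confining sets in (S) shrink to it as $\varepsilon\to0$. This proves (iii). The same argument with Design III proves Theorem 3.

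The implication from (i) to (iv) is contained in Theorem 2. ∎

### Proof of Theorem 2

**Filters.** Put $\|z_k\|=\max_i|z_{k,i}|^{\alpha_q/\alpha_{i-1}}$. In Design II, the ratios $\mu_{i+1}/\mu_i$ equal $\varrho$ when the scale $\varepsilon^{w_k}$ is replaced by any $\xi>0$. Take $\varrho$ small enough both for Lemma 4 and for Lemma 1 with $(M,\theta)=(1,1/4)$.

If $\|z_k\|\le\xi$ initially and $|\chi(s_k)|\le\xi/2$, then $\|z_k\|\le5\xi/4$ always, and $\|z_k\|\le3\xi/4$ after a finite time. Since $|\chi|\le2$, the filter states are bounded in terms of their initial values. Iteration gives

$$
|\chi(s_k)|\le\xi/2\ \text{ eventually}\quad\Longrightarrow\quad\|z_k\|\le\xi\ \text{ eventually}. \tag{17}
$$

**Dead zones.** Take $\varepsilon_1=\min(\varepsilon_0,\eta/\max_f\pi_f)$ and $\eta_1=\varepsilon_1/2$. For $\nu=1,\dots,\bar m$ choose $\varepsilon_{\nu+1}\le\varepsilon_\nu$ such that

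$$
\bar M_{f,k}\,\varepsilon_{\nu+1}^{w_{f,k}}\le\eta_k\quad\text{for all } f \text{ and } k\le\nu_f,
$$

and put $\eta_{\nu+1}=\vartheta\varepsilon_{\nu+1}^2$. Let $\eta_{f,k}=\eta_k$ for $k\le m_f$, and $\eta_{f,k}=\eta_{\bar m+1}$ for $k>m_f$.

For $k\le m_f$, require $\psi_{f,k}$ to vanish on $[-\eta_k/2,\eta_k/2]$. Induction on $k$, using (12), shows that if $\varepsilon\le\varepsilon_{\nu+1}$ and $|y_r-y^*|\le\varepsilon/4$, then

$$
\psi_{f,k}(s_{f,k})=0\ \text{ on } \Omega_\nu^+(\varepsilon)\ \text{ for all } k\le\nu_f. \tag{18}
$$

**Choice of $\psi$ and proof of (a).** Let $W$ be the largest of the numbers

$$
\frac{|y_f-y_r|}{\pi_f\eta_1},\qquad \frac{|s_{f,k}|}{\eta_{f,k}}\quad(2\le k\le n_f),\qquad 1\le f\le N.
$$

We choose the functions $\psi$ so that, whenever $W=R\ge1$ and all $\|z_{f,k}\|\le4R$, every number attaining the maximum decreases at rate at least one. By symmetry, consider positive errors.

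If $y_f-y_r=\pi_f\eta_1R$, then $s_{f,1}\ge\eta_1R$ by (2). So a maximizing error at any stage $k$ has $s_{f,k}\ge\eta_{f,k}R$. With $v_0:=y_r$, the derivative of that error is

$$
\varphi_k-\dot v_{k-1}+h_k\big(s_{k+1}-z_{k,1}^{p_k}-\psi_k(s_k)\big)^{r_k},
$$

where the $z$ term is absent for $k>m$.

Apart from $\psi_k(s_k)$, every quantity here is bounded in terms of $R$ and the followers' functions $\psi$ at stages below $k$. The same holds for $1/h_k$. It is therefore enough that $\psi_{f,k}(\eta_{f,k}R)\ge\Gamma_{f,k}(R)$ for all $R\ge1$, where $\Gamma_{f,k}$ is a finite nondecreasing function fixed by the earlier choices.

Choose smooth, odd, nondecreasing functions with this property, in order of increasing $k$. For $k\le m_f$ give them the prescribed dead zone. For $k>m_f$ make them linear on $[-1,1]$, with slopes also large enough for Step 5.

Now $W$ never exceeds the largest of $1$, $W(0)$ and $\sup_{t,f,k}\|z_{f,k}(t)\|/4$. So solutions are bounded and exist for all time. By (17), eventually all $\|z_{f,k}\|\le4$. From then on $W$ decreases at rate at least one until $W\le1$, and this bound persists. This proves (a).

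**Proof of (b).** Let $y_r\to y^*$. Eventually $|y_f-y^*|\le\pi_f\varepsilon_1$ and $|s_{f,1}|\le\bar M_{f,1}\varepsilon_1/2$. By (17), the solution eventually lies in $\Omega_1(\varepsilon_1)$.

Suppose that it eventually lies in $\Omega_\nu(\varepsilon_\nu)$, and let $\varepsilon\in[\varepsilon_{\nu+1},\varepsilon_\nu]$. At large times, all three conditions in (11) hold while the solution is in $\Omega_\nu^+(\varepsilon)$:

- The first holds because $y_r\to y^*$.
- The second is void for $\nu=1$, and otherwise follows from (18) at level $\nu-1$.
- The third holds because $W\le1$ gives $|s_{f,\nu_f+1}|\le\eta_{\nu+1}\le\vartheta\varepsilon^{w_{f,\nu_f+1}}$.

Finitely many applications of Lemma 4 therefore put the solution in $\Omega_\nu(\varepsilon_{\nu+1})$ eventually.

At the scale $\varepsilon_{\nu+1}$, consider a follower with $m_f>\nu$. By (12) and (18),

$$
|X_{\nu+1}|\le M_{\nu+1}/2+\vartheta\le M_{\nu+1},\qquad |S_{\nu+1}|\le\vartheta\le\bar M_{\nu+1}/2.
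$$

If $\nu<\bar m$, implication (17) now puts the solution in $\Omega_{\nu+1}(\varepsilon_{\nu+1})$ eventually, and the induction continues. If $\nu=\bar m$, the bound $W\le1$ puts it in $\widehat\Omega(\varepsilon_{\bar m+1})$.

By (18), statement (S) applies at this scale and at every smaller one, once $|y_r-y^*|\le\varepsilon/4$. Iterating it proves (b).

For $y_r\equiv y^*$, all the waiting times above are bounded uniformly over switching signals and compact sets of initial states. Statement (S) also gives uniform stability. Hence exact consensus is achieved globally. Every constant was chosen from the data listed in the theorem. ∎
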